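# When Is Rounding Error Uniform Noise? Sharp Le Cam Thresholds for Regression with Noiseless Rounded Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Large exponents in $L_p$-norm regression pay off when the errors are uniform, and the standard reason for assuming uniform errors is rounding. A rounding error, however, is a deterministic function of the covariate. We determine when the two are statistically the same.

A function of Hölder smoothness $\beta>1$ is evaluated without noise at $n$ random points of $[0,1]^d$ and rounded with a small known step $\Delta$. The design density is known, positive and Lipschitz. Suppose that the critical set of the function has codimension at least two, in a uniform sense. We prove that both Le Cam deficiencies between this experiment and regression with independent uniform errors have exact order $\min\{1,nh^{\beta-1}\}$, where $h=\max\{(\Delta/n)^{1/(\beta+d)},n^{-1/d}\}$. The experiments are therefore asymptotically equivalent if and only if $\beta>d+1$ and $\Delta=o(n^{-(d+1)/(\beta-1)})$. If $d=1$ and nondegenerate turning points are allowed, the condition becomes $\beta>2$ and $\Delta=o(n^{-1-2/\beta})$. For gradients bounded away from zero we also find the minimax rate under rounding. Local polynomial $L_p$-norm regression with a suitable bandwidth and large $p$ attains it in probability.

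## 1. Introduction

Given $n$ independent design points $X_i\in[0,1]^d$, suppose that the values of a smooth function $m$ are recorded to the nearest multiple of $\Delta$:
$$Y_i=\Delta\left\lfloor m(X_i)/\Delta+\tfrac12\right\rfloor,\qquad i=1,\dots,n.\tag{R}$$
Such data are commonly analysed as if they came from the regression model
$$Y_i=m(X_i)+\Delta U_i,\qquad i=1,\dots,n,\tag{U}$$
where the $U_i$ are uniform on $[-\frac12,\frac12]$ and independent of each other and of the design.

Under (U), least squares is far from optimal. Tazik, Stafford and Braun (2025) replace it in local polynomial fitting by an $L_p$-norm criterion, and report large gains for uniform errors. Their real example with light tails consists of book diagonals in centimetres, which are determined by the side lengths. They model the errors as uniform on $[-0.5,0.5]$ and obtain $\hat p\approx19.5$. This amounts to using (U) in place of (R).

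The theory of such gains assumes independent errors. Yi and Neykov (2024) study the $L_\infty$ estimator in linear models. Kao, Xu and Zhang (2024) and Compton and Schramm (2026) choose $p$ from the data, and Wang and Gao (2026) attain the optimal location rate for every symmetric log-concave law. Nonparametric regression with sharp error boundaries is treated by Meister and Reiß (2013), Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019). None of these results applies to (R), where nothing is random once the design is given.

Replacing (R) by (U) is an old practice, going back to Sheppard (1897) and Bennett (1948). Its known justifications concern the marginal law, the moments or the correlations of the rounding errors (Sripad and Snyder, 1977; Marco and Neuhoff, 2005; Jiménez, Wang and Wang, 2007). These do not show that the two models carry the same information about $m$. Closer to our question is consistent reconstruction of finite-dimensional signals. It improves on linear methods both for rounded samples (Thao and Vetterli, 1994) and under uniform noise (Powell and Whitehouse, 2016).

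We compare the models as statistical experiments $\mathcal R$ and $\mathcal U$, in the sense of Le Cam (1986). Over a class $\mathcal F$ of functions, the deficiency is
$$\delta(\mathcal R,\mathcal U)=\inf_{\mathsf K}\ \sup_{m\in\mathcal F}\ \mathrm{TV}\big(\mathsf K\,\mathbb P^{\mathcal R}_m,\ \mathbb P^{\mathcal U}_m\big).$$
Here $\mathbb P_m$ is the law of the whole sample, $\mathsf K$ ranges over Markov kernels, and total variation takes values in $[0,1]$. The deficiency $\delta(\mathcal U,\mathcal R)$ is defined symmetrically. The experiments are *asymptotically equivalent* if both tend to zero. Every procedure for one model then has a counterpart for the other with asymptotically the same risk, for all uniformly bounded losses.

Put
$$h=\max\{(\Delta/n)^{1/(\beta+d)},\ n^{-1/d}\},\qquad \rho=nh^{\beta-1}.\tag{1}$$
Our main result assumes a known regular design density and a small $\Delta$. It concerns $\beta$-Hölder functions, $\beta>1$, whose critical sets have codimension at least two in the sense of assumption A.3 below. It states that
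$$\delta(\mathcal R,\mathcal U)\asymp\delta(\mathcal U,\mathcal R)\asymp\min\{1,\rho\}.$$
The quantity $h^{\beta-1}$ is the accuracy with which we can estimate $\nabla m$ in model (U). Equivalence thus holds exactly when this accuracy is $o(1/n)$. If $\beta\le d+1$, it fails however fine the rounding is.

We know of no earlier comparison of (R) and (U) in this sense. Matching bounds on a Le Cam distance are available in few nonparametric problems; see Ray and Schmidt-Hieber (2018) for density estimation, Poisson processes and white noise.

Section 2 gives the likelihood and the estimators. Section 3 proves the main result, together with a different threshold for curves with turning points. Section 4 treats minimax rates and the choice of the bandwidth and of $p$. Section 5 gives examples, and Section 6 concludes.

## 2. Local Polynomial $L_p$-norm Regression with Rounded Responses

Let $\Omega=[0,1]^d$, let $f$ be the design density, and define
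$$I_m(x,y)=\mathbf 1\{y-\Delta/2\le m(x)<y+\Delta/2\}.$$
One observation has law $I_m\nu_{\mathcal R}$ under (R) and $I_m\nu_{\mathcal U}$ under (U), where
$$\nu_{\mathcal R}=f(x)\,dx\otimes(\text{counting measure on }\Delta\mathbb Z),\qquad \nu_{\mathcal U}=f(x)\,dx\otimes dy/\Delta.$$
The two models therefore have the same likelihood function $\prod_iI_m(X_i,Y_i)$. They differ only in the dominating measure.

Write $Z_i=Y_i+\Delta/2$. We call $S_i=Z_i-m(X_i)$ the *upper gap* of observation $i$, and $\Delta-S_i$ its *lower gap*. Under (R), every $Z_i$ belongs to the set of thresholds $T=\Delta(\mathbb Z+\frac12)$.

Let $q=\lceil\beta\rceil-1$. For a cube $Q\subset\Omega$, the local $L_p$-norm estimator $\hat P_{Q,p}$ minimizes
$$\sum_{X_i\in Q}|Y_i-P(X_i)|^p\tag{2}$$
over polynomials $P$ of degree at most $q$. For $p=\infty$ it minimizes the largest absolute residual. This is the estimator of Tazik et al. with a box kernel.

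We also need a global fit. Let $\mathcal H$ be the set of functions on $\Omega$ whose partial derivatives of orders $0,\dots,q$ are bounded by $L$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $L$. Fix a sequence in $\mathcal H$ that is dense in the supremum norm. Let $\hat m$ be its first member with likelihood one, and set $\hat m=0$ if there is none. For the classes below, $\{x:m(x)\in T\}$ is a null set. All gaps are then almost surely positive, so such a member exists.

## 3. Theoretical Properties

The argument has three steps, each given as a lemma. The first bounds the error of $\hat m$ and of its gradient in both models. The second converts an observation of one model into an observation of the other, by moving it along the gradient flow of a pilot fit. The third constructs a decision problem which shows that no conversion can do better. We use the following assumptions.

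- **A.1** The $X_i$ are independent with a known $L$-Lipschitz density $f$ on $\Omega$, and $1/L\le f\le L$. The step $\Delta\in(0,1]$ is known.
- **A.2** $\beta>1$ and $m\in\mathcal H$.
- **A.3** $N_m(t)\le Lt^{2-d}$ for $0<t\le1$. Here $N_m(t)$ is the least number of balls of radius $t$ that cover $\{x\in\Omega:|\nabla m(x)|\le t\}$.
- **A.3′** $d=1$ and $N_m(t)\le L$ for $0<t\le1$.

For $d=1$, A.3 says that $|m'|$ is bounded away from zero. For $d\ge2$ and large $L$, it allows nondegenerate maxima, minima and saddle points. Assumption A.3′ allows nondegenerate turning points when $d=1$.

Let $\mathcal F$ be the class defined by A.2 and A.3, and $\mathcal F'$ the class defined by A.2 and A.3′. Let $\mathcal F_0=\{m\in\mathcal H:|\nabla m|\ge\frac12\}$. We take $L\ge3$ large enough, depending on $d$, that $\mathcal F_0\subset\mathcal F$. Positive constants $c,C,C_0,\dots$ depend only on $(\beta,d,L)$. From (1),
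$$nh^d\ge1,\qquad \Delta\le nh^{\beta+d}=\rho h^{d+1}.\tag{3}$$

For model (U), the first lemma follows the usual reasoning for boundary regression (Jirak et al., 2014; Drees et al., 2019). For model (R), crossings of the thresholds take the place of random errors, as in Thao and Vetterli (1994).

**Lemma 3.1.** *Assume A.1 and A.2, and take between $n/3$ and $n$ observations from either model. Let $Q\subset\Omega$ be a cube of side $H=\lambda h$, where $\lambda\ge1$. In model (R), suppose also that*
$$\sup_Q|\nabla m|\ge C_0\Delta/H\tag{4}$$
*for a sufficiently large constant $C_0$. With probability at least $1-Ce^{-c\lambda^d}$, the following hold.*

*(a) If $b\ge0$ and a polynomial $P$ of degree at most $q$ satisfies $|Y_i-P(X_i)|\le\Delta/2+b$ for all $X_i\in Q$, then*
$$\sup_Q\big(|P-m|+H|\nabla P-\nabla m|\big)\le C(b+H^\beta).$$

*(b) Every $g\in\mathcal H$ with likelihood one satisfies $\sup_Q(|g-m|+H|\nabla g-\nabla m|)\le CH^\beta$.*

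*Proof.* Let $P_0$ be the Taylor polynomial of $m$ of degree $q$ at the centre of $Q$. Then
$$\sup_Q\big(|m-P_0|+H|\nabla m-\nabla P_0|\big)\le CH^\beta.\tag{5}$$
Polynomials of degree at most $q$ satisfy $H\sup_Q|\nabla P|\le C\sup_Q|P|$. Hence we can divide $Q$ into a fixed number of congruent subcubes, on each of which every such $P$ oscillates by at most $\frac12\sup_Q|P|$.

We claim that every subcube $Q'$ satisfies
$$\mathbb P(X_i\in Q',\ S_i\le H^\beta)\ge cH^d\min\{1,H^\beta/\Delta\},\tag{6}$$
and that the same holds for the lower gap. This is immediate in model (U), and in model (R) when $H^\beta\ge\Delta$.

In the remaining case put $A=\sup_Q|\nabla P_0|$. By (4) and (5), we have $|\nabla m-\nabla P_0|\le C\Delta/H$ on $Q$ and $A\ge(C_0-C)\Delta/H$. By equivalence of norms on polynomials, $Q'$ contains a cube of side $cH$ on which $cA\le|\partial_kP_0|\le A$ for some $k$. For large $C_0$, the same bounds hold for $\partial_km$ with other constants.

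Along each segment crossing this cube in direction $k$, the function $m$ then passes through at least $cAH/\Delta$ whole rounding intervals. In each interval it stays within $H^\beta$ of a given endpoint over a length of at least $cH^\beta/A$. Integrating over the segments proves (6).

By (3) and (6), with probability at least $1-Ce^{-c\lambda^d}$, every subcube contains an observation with upper gap at most $H^\beta$ and one with lower gap at most $H^\beta$. Let $P$ be as in (a). Then $P-P_0\le b+CH^\beta$ at the first observation, and $P-P_0\ge-b-CH^\beta$ at the second. Applying this in a subcube where $|P-P_0|$ attains its maximum gives $\sup_Q|P-P_0|\le2(b+CH^\beta)$. Part (a) follows from (5) and the gradient bound for polynomials. For (b), apply (a) to the Taylor polynomial of $g$, with $b=CH^\beta$. ∎

**Lemma 3.2.** *Assume A.1 and $\beta>2$. For each $g\in\mathcal H$ and $0<\tau\le1$ there are Markov kernels acting on one observation, from (R) to (U) and from (U) to (R), with the following property. Let $m\in\mathcal H$, put $w=m-g$, and suppose that $\sup|\nabla w|\le\tau/4$. Define*
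$$W(x)=\sup_{x'\in\Omega:\,|x'-x|\le\sqrt\Delta}|\nabla w(x')|,\qquad V(t)=\sup_{x:\,|\nabla m(x)|\le t}|w(x)|,$$
*with $\sup\emptyset=0$. Under $m$, the total variation error of either kernel is at most*
$$C\left\{\int_{|\nabla m|\ge\tau/4}\frac{W}{|\nabla m|}\,dx+\operatorname{vol}\{|\nabla m|\le4\tau\}+\sum_tN_m(t)\,t^{d-2}\,V(t)\right\},\tag{7}$$
*where $t$ runs over the numbers $8\tau,16\tau,\dots$ that are smaller than $2\sup|\nabla m|$.*

*Proof.* **Step 1: matching the dominating measures.** Write $v=|\nabla g|$. For a large constant $C_1$, let
$$G=\{x\in\Omega:\ v(x)\ge\tau,\quad v(x)^2\ge C_1\Delta,\quad \operatorname{dist}(x,\partial\Omega)>\Delta/v(x)\}.$$
Let $\Phi_s$ be the flow of the vector field $\nabla g/|\nabla g|^2$, and take $x\in G$. Since $g$ has bounded second derivatives, $v$ lies between $v(x)/2$ and $3v(x)/2$ on the ball of radius $\Delta/v(x)$ about $x$. For $|s|\le\Delta/2$, the point $\Phi_sx$ therefore stays in this ball, and
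$$g(\Phi_sx)=g(x)+s.$$
The divergence of the field on the ball is at most $C/v(x)^2$ in absolute value. Liouville's formula, A.1 and the boundedness of $v$ give
$$\left|\log\frac{f(\Phi_sx)\det D\Phi_s(x)}{f(x)}\right|\le\kappa(x):=\frac{C\Delta}{v(x)^2}.\tag{8}$$

Let $\pi$ be the image of the measure $\mathbf 1_G(x)e^{-\kappa(x)}\nu_{\mathcal R}(dx,dy)\,ds/\Delta$, with $s\in[-\Delta/2,\Delta/2)$, under the map
$$(x,y,s)\mapsto\big((x,y),(x',y')\big),\qquad x'=\Phi_sx,\quad y'=y+s.$$
Its first marginal is $\mathbf 1_Ge^{-\kappa}\nu_{\mathcal R}$. The value $y'$ determines $(y,s)$, and $\Phi_s$ is injective. By (8), the second marginal has a $\nu_{\mathcal U}$-density that lies in $[e^{-2\kappa(x)},1]$ on the image and is zero elsewhere.

Running the flow backwards shows that the image contains every $(x',y')$ with
$$v(x')\ge2\tau,\qquad v(x')^2\ge4C_1\Delta,\qquad \operatorname{dist}(x',\partial\Omega)>3\Delta/v(x').$$

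Let $\nu^\circ_{\mathcal R}$ and $\nu^\circ_{\mathcal U}$ be what remains of the two dominating measures after the marginals of $\pi$ are subtracted. Both are nonnegative. Where $|\nabla m|>4\tau$ we have $v\ge|\nabla m|/2$. At such points the densities of both remainders are at most
$$k(x)=\min\left\{1,\ \frac{C\Delta}{|\nabla m(x)|^2}+\mathbf 1\left(\operatorname{dist}(x,\partial\Omega)\le\frac{6\Delta}{|\nabla m(x)|}\right)\right\}.\tag{9}$$

**Step 2: the kernels.** Call either model the source and the other the target, and let $\nu^\circ$ be the remainder for the target. Declare a source observation *matched* with probability equal to the density, at that observation, of the corresponding marginal of $\pi$. If it is matched, draw its partner from the conditional law under $\pi$. Otherwise draw from the normalization of $I_g\nu^\circ$, or from any fixed law if this measure is zero. This rule does not involve $m$. Put
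$$E_1=\int|I_m(x,y)-I_m(x',y')|\,d\pi,\qquad E_2=\int|I_m-I_g|\,d\nu^\circ.$$

The matched part of the output law differs from the corresponding part of the target law by at most $E_1$ in $L_1$-norm. The rest of the target law is $I_m\nu^\circ$, which differs from $I_g\nu^\circ$ by $E_2$. Both laws have mass one, so the unmatched part of the output differs from $I_g\nu^\circ$ by at most $E_1+E_2$. The $L_1$ error is thus at most $2(E_1+E_2)$, and the total variation error is at most $E_1+E_2$.

**Step 3: the bound on $E_1$.** For a matched pair,
$$y'-m(x')=y-m(x)+w(x)-w(x').$$
Moreover $|x-x'|\le\Delta/v(x)\le\sqrt\Delta$ and $\tau/4\le|\nabla m(x')|\le2v(x)$. Hence
$$|w(x)-w(x')|\le2\Delta W(x')/|\nabla m(x')|.$$
The two indicators can differ only if $y'$ is within this distance of $m(x')\pm\Delta/2$. The second marginal of $\pi$ is at most $\nu_{\mathcal U}$, so $E_1$ is bounded by the first term of (7).

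**Step 4: the bound on $E_2$.** For fixed $x$,
$$\int|I_m-I_g|\,\frac{dy}{\Delta}\le2\min\left\{1,\frac{|w(x)|}{\Delta}\right\},\qquad \sum_{y\in\Delta\mathbb Z}|I_m-I_g|\le2\cdot\mathbf 1\{\operatorname{dist}(m(x),T)\le|w(x)|\}.$$
The region $|\nabla m|\le4\tau$ therefore contributes the second term of (7).

Now fix a shell $\{t/2<|\nabla m|\le t\}$ and write $V=V(t)$. Partition $\Omega$ into congruent cubes whose side is a sufficiently small constant multiple of $t$, up to a factor of two. At most $CN_m(t)$ of them meet the shell. On each of these, $|\nabla m|\le2t$ and one partial derivative is at least $ct$ in absolute value. It suffices to show that the part of the shell in one cube contributes at most $Ct^{d-2}V$.

On the shell, (9) is at most $C\min\{1,\Delta/t^2\}$ plus the indicator of a boundary layer of width $12\Delta/t$. The indicator is needed only when $\Delta\le t^2$. If the target is (U), the contribution is at most
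$$C\,\frac V\Delta\left(t^d\,\frac{\Delta}{t^2}+t^{d-1}\,\frac\Delta t\right)\le Ct^{d-2}V.$$

Suppose that the target is (R). Let $D$ be a box in the cube with sides at most $r$. Integrating along the direction of the large partial derivative gives
$$\operatorname{vol}\{x\in D:\operatorname{dist}(m(x),T)\le V\}\le C\left(1+\frac{tr}{\Delta}\right)\frac{r^{d-1}V}{t}.\tag{10}$$
Taking $r=t$ and multiplying by $\min\{1,\Delta/t^2\}$ gives $Ct^{d-2}V$. The boundary layer within the cube is covered by $C(t/r)^{d-1}$ boxes with $r=\Delta/t$. By (10), these also contribute at most $Ct^{d-2}V$ in total. ∎

The lower bound rests on a problem of simultaneous confidence bounds. The statistician announces upper bounds for $m$ at many points. All must be correct, and at least one must be nearly attained. An observed endpoint $Z_i$ serves as such a bound. Moving it to another height requires the slope of $m$, which is not known accurately enough.

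**Lemma 3.3.** *Assume A.1 and $\beta>1$. There are constants $c,c_1,C$ such that the following holds. Let $M\ge1$ be an integer, and let*
$$\Delta\le\varepsilon\le\min\{1/8,1/M\},\qquad 0<B\le c_1\varepsilon^{2\beta+2d+3}\min\{\rho,\Delta^{-d}\}.$$
*Then both deficiencies over $\mathcal F_0$ are at least*
$$\frac{1-e^{-cB}-CM\varepsilon B}{1+1/M}.$$

*Proof.* **Step 1: the prior.** Choose a cell width $H$ and an amplitude $a$ by
$$(H,a)=\begin{cases}\big(\varepsilon h,\ \ c_1(\varepsilon H)^\beta\big)&\text{if }\Delta\le\varepsilon^2h,\\[2pt] \big(\Delta/\varepsilon,\ \ c_1\varepsilon^{2\beta+d}\Delta/(nH^d)\big)&\text{if }\Delta>\varepsilon^2h,\end{cases}$$
where $c_1\le1$. In both cases (1) gives
$$H\le1,\qquad\Delta\le\varepsilon H,\qquad a\le c_1(\varepsilon H)^\beta,\qquad nH^d\min\{1,a/\Delta\}\le\varepsilon.\tag{11}$$
The quantity $na/H$ equals $c_1\varepsilon^{2\beta-1}\rho$ in the first case and $c_1\varepsilon^{2\beta+2d+1}\Delta^{-d}$ in the second. Hence $\eta=B\Delta/n$ satisfies
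$$\eta\le\varepsilon^2\Delta a/H,\qquad M\eta\le\varepsilon^2\min\{a,\Delta\}.\tag{12}$$

Place $J=\lfloor1/H\rfloor^d$ disjoint cubical cells of side $H$ in $\Omega$. The *core* of a cell consists of its points at distance at least $\varepsilon H$ from its boundary. Let $\chi_j$ be a smooth function with values in $[0,1]$, supported in cell $j$ and equal to one on the core, whose derivatives of each order $r\le q+1$ are bounded by $C(\varepsilon H)^{-r}$. Write $x^{(1)}$ for the first coordinate, and $l_j$ for its least value on cell $j$. Set
$$m(x)=x^{(1)}+a\sum_{j=1}^J\chi_j(x)\left\{\alpha_j+\theta_j\,\frac{x^{(1)}-l_j}{H}\right\},\tag{13}$$
where the pairs $(\alpha_j,\theta_j)$ are independent and uniform on $[0,1]^2$. For small $c_1$ we have $m\in\mathcal F_0$ and $\frac12\le\partial_1m\le\frac32$. Call cell $j$ *central* if $(\alpha_j,\theta_j)\in[\frac14,\frac34]^2$.

In either model, the pairs are independent given the data, and each is uniform on a convex polygon. Observations outside the cells carry no information and are ignored from now on.

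**Step 2: the decision problem.** Call either model the target and the other the source. Define the set of permitted heights by
$$\mathcal Z=T\ \text{ if the target is (R)},\qquad\mathcal Z=\{z:\operatorname{dist}(z,T)\ge\Delta/4\}\ \text{ if the target is (U)}.$$
For each cell the statistician may announce at most one pair $(x^*,z^*)$, with $x^*$ in the core and $z^*\in\mathcal Z$. The announcement is *false* if $z^*<m(x^*)$. It is *sharp* if $0\le z^*-m(x^*)<\eta$ and the cell is central.

The gain is $-1/M$ if some announcement is false. It is $1$ if none is false and some announcement is sharp. It is $0$ otherwise. The gain lies in an interval of length $1+1/M$, so
$$(1+1/M)\,\delta(\text{source},\text{target})\ \ge\ \text{Bayes gain in the target}-\text{Bayes gain in the source}.\tag{14}$$

**Step 3: counting observations.** Let $E\subset\mathbb R$ be $\Delta$-periodic with measure $t$ per period. Let $D\subset\Omega$ be a box whose first side has length at least $\Delta$. Since $\frac12\le\partial_1m\le\frac32$,
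$$\operatorname{vol}\{x\in D:m(x)\in E\}\le5\operatorname{vol}(D)\,t/\Delta.\tag{15}$$
If the first side has length at least $4\Delta$, this volume is also at least $\operatorname{vol}(D)\,t/(6\Delta)$. Consequently, in both models and for every parameter value, an observation lies in $D$ and has a gap of at most $t$ with probability at most $C\operatorname{vol}(D)\min\{1,t/\Delta\}$.

Call observation $i$ *relevant* if one of the endpoints $Y_i\pm\Delta/2$ lies in $[X_i^{(1)},X_i^{(1)}+2a]$. This property depends only on the data. An observation that is not relevant places no restriction on the parameters. A relevant one has a gap of at most $2a$. By (11), the expected number of relevant observations in a cell is at most $C\varepsilon$.

Call observation $i$ *near* if $S_i\le M\eta$. The expected number of near observations is at most $CnM\eta/\Delta=CMB$. Call a near observation *exceptional* if at least one of the following holds:

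1. it lies outside the core of its cell;
2. its cell contains another relevant observation;
3. $\operatorname{dist}(Z_i,\mathcal Z)<\varepsilon\Delta$.

The part of a cell outside its core is covered by $2d$ boxes of volume $\varepsilon H^d$ with sides at least $\varepsilon H\ge\Delta$. Type 1 therefore has expected number at most $CM\varepsilon B$. The same bound holds for type 2, because the observations are independent given $m$. These two bounds hold in both models.

Type 3 is needed only in the source. It cannot occur if the source is (R). If the source is (U), it requires $\operatorname{dist}(m(X_i),T)\le2\varepsilon\Delta$. By (15) this has probability at most $C\varepsilon$, and it is independent of $S_i$. In the source, therefore,
$$\mathbb E(\text{number of exceptional observations})\le CM\varepsilon B.\tag{16}$$

**Step 4: the gain in the target.** Announce $(X_i,Z_i)$ whenever $i$ is the only relevant observation in its cell, $X_i$ is in the core and $Z_i\in\mathcal Z$. No such announcement is false.

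Call observation $i$ a *hit* if it lies in the core of a central cell, $S_i<\eta$ and $Z_i\in\mathcal Z$. A hit is relevant, since $0\le Z_i-X_i^{(1)}\le3a/2+\eta\le2a$.

An observation is a hit in a given central cell with probability at least $cH^d\eta/\Delta$. For (R) this is the lower bound stated after (15). For (U), apply that lower bound to $E=\{z:\operatorname{dist}(z,T)\ge3\Delta/8\}$, and use $\eta\le\Delta/8$ and the independence of $S_i$ and $X_i$.

Each cell is central with probability $\frac14$, independently of the others. Also $nH^d\eta/\Delta=BH^d\le1$ by (11) and (12). Hence
$$\mathbb P(\text{no hit})\le\left\{1-\tfrac14\big(1-e^{-cBH^d}\big)\right\}^J\le e^{-c'B}.$$
A hit produces a sharp announcement unless it is of type 2. The Bayes gain in the target is therefore at least $1-e^{-c'B}-CM\varepsilon B$.

**Step 5: the gain in the source.** Fix any rule, and condition on the data and on the announcements. Let $u_j$ be the posterior probability that the announcement in cell $j$ is sharp, and $v_j$ the probability that it is false. Let $r_j$ be the probability that it is sharp and the cell contains a near observation. All three are zero if nothing is announced there.

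Suppose that at $(\alpha_j,\theta_j)$ the announcement is sharp and the cell contains no near observation. Increase $\alpha_j$ by $l\eta/a$, for $l=1,\dots,M$. By (12) the pair stays in the unit square. The values of $m$ rise by at most $M\eta$, so the pair also stays in the posterior polygon. After the shift, $z^*-m(x^*)\in[-l\eta,-(l-1)\eta)$. The $M$ translates of this set of pairs are thus disjoint, and the announcement is false on each. Since the posterior is uniform,
$$u_j\le v_j/M+r_j.$$
By independence across cells, the posterior expected gain is at most
$$\sum_ju_j\prod_{k\ne j}(1-v_k)-\frac1M\,\mathbb P(\text{some announcement is false}\mid\text{data})\le\sum_jr_j.$$
The last step uses that $\sum_jv_j\prod_{k\ne j}(1-v_k)$ is the probability of exactly one false announcement.

It remains to bound $\mathbb E\sum_jr_j$. Exceptional observations are covered by (16). Consider an observation $i$ in cell $j$ that has none of properties 1–3; these properties depend only on the data. Condition also on $S_i$, with $S_i\le M\eta$. No other observation restricts $(\alpha_j,\theta_j)$, so the pair is uniform on a chord of the unit square. Along this chord $|d\alpha_j/d\theta_j|\le1$.

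Suppose that the announcement is sharp somewhere on the chord. The chord then meets $[\frac14,\frac34]^2$, so $\theta_j$ ranges over an interval of length at least $\frac12$. Both $X_i$ and $x^*$ lie in the core, so (13) gives
$$z^*-m(x^*)=S_i+(z^*-Z_i)-\big(x^{*(1)}-X_i^{(1)}\big)\big(1+a\theta_j/H\big).\tag{17}$$
Here $|z^*-Z_i|\ge\varepsilon\Delta$. At a sharp point, $|z^*-m(x^*)-S_i|\le M\eta\le\varepsilon\Delta/2$. It follows that $|x^{*(1)}-X_i^{(1)}|\ge\varepsilon\Delta/4$.

The right side of (17) is therefore an affine function of $\theta_j$ with slope at least $\varepsilon\Delta a/(4H)$ in absolute value. By (12), the conditional probability of sharpness is at most $8\eta H/(\varepsilon\Delta a)\le8\varepsilon$. Summing over near observations and adding (16) gives $\mathbb E\sum_jr_j\le CM\varepsilon B$. The lemma follows from (14). ∎

**Theorem 3.4.** *Assume A.1 and $\beta>1$, and let $h$ and $\rho$ be as in (1). There is a constant $\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$.*

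*(i) Over the class $\mathcal F$, and for every $n$, each of $\delta(\mathcal R,\mathcal U)$ and $\delta(\mathcal U,\mathcal R)$ lies between $c\min\{1,\rho\}$ and $C\min\{1,\rho\}$.*

*(ii) Let $\Delta=\Delta_n$ and $n\to\infty$. Over $\mathcal F$, the experiments are asymptotically equivalent if and only if*
$$\beta>d+1\quad\text{and}\quad\Delta=o\big(n^{-(d+1)/(\beta-1)}\big).$$
*If $\Delta\to0$ and $\rho\to\infty$, both deficiencies tend to one.*

*(iii) Let $d=1$, $\Delta=\Delta_n$ and $n\to\infty$. Over $\mathcal F'$, the experiments are asymptotically equivalent if and only if*
$$\beta>2\quad\text{and}\quad\Delta=o\big(n^{-1-2/\beta}\big).$$

*Proof.* **(i)** For the lower bound, apply Lemma 3.3 with $M=1$, a sufficiently small constant $\varepsilon$, and $B=c_1\varepsilon^{2\beta+2d+3}\min\{1,\rho\}$. Take $\Delta_0=\varepsilon$.

For the upper bound we may assume that $\rho$ is below a small constant. Since $\rho\ge n^{(d+1-\beta)/d}$, this forces $\beta>d+1\ge2$ and $n\ge2$. It also makes $h$ small, and (3) gives $\sqrt\Delta\le h/2$.

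We first check (4) for every cube of side $H\ge h$. Under A.3, and also under A.3′, we have $\operatorname{vol}\{|\nabla m|\le t\}\le Ct$. If (4) failed, it would follow that $H^d\le C\Delta/H$. Then $h^{d+1}\le C\rho h^{d+1}$ by (3), which is impossible for small $\rho$.

Compute $\hat m$ from half of a sample of either model, and put $w=m-\hat m$. For $x\in\Omega$ and $1\le\lambda\le1/h$, apply Lemma 3.1(b) to a cube of side $\lambda h$ that contains all points of $\Omega$ within $h/2$ of $x$. Since $w$ and $\nabla w$ are bounded, integrating the tail bound gives
$$\mathbb E\sup_{x'\in\Omega:\,|x'-x|\le h/2}\big(|w(x')|+h|\nabla w(x')|\big)\le Ch^\beta.\tag{18}$$

Next let $\gamma=\frac14\min\{1,\beta-2\}$, and cover $\Omega$ by cubes of side $h^{1-\gamma/\beta}$. Lemma 3.1(b) and a union bound show that, with probability at least $1-Ch^\beta$,
$$\sup|w|\le Ch^{\beta-\gamma},\qquad\sup|\nabla w|\le Ch^{\beta-1-\gamma}.\tag{19}$$

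Use the kernels of Lemma 3.2 with $g=\hat m$ and $\tau=h^{\beta/2}$. Because $\beta-1-\gamma>\beta/2$, the lemma applies on the event (19). Under A.3 we have $\operatorname{vol}\{|\nabla m|\le t\}\le Ct^2$, so $\int|\nabla m|^{-1}\le C$. The three terms of (7) are then bounded as follows.

- The first has expectation at most $Ch^{\beta-1}$, by (18).
- The second is at most $C\tau^2=Ch^\beta$.
- The third is at most $Ch^{\beta-\gamma}\log(1/h)\le Ch^{\beta-1}$ on the event (19).

Converting up to $n$ further independent observations therefore has expected total variation error at most $Cnh^{\beta-1}=C\rho$.

We finish with the two-stage sample splitting of Nussbaum (1996). Convert the second half of the sample, using a pilot computed from the first half. The resulting pair of halves is within $C\rho$ of an independent pair, one from each model. Then convert the first half, using a pilot computed from the converted second half. Since (18) and (19) hold in both models, this costs another $C\rho$. The argument works in both directions.

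**(ii)** From (1),
$$\rho=\max\left\{\big(n^{d+1}\Delta^{\beta-1}\big)^{1/(\beta+d)},\ n^{(d+1-\beta)/d}\right\},$$
so the first statement follows from (i). If $\Delta\to0$ and $\rho\to\infty$, then any fixed $B$, $M$ and $\varepsilon\le\min\{1/8,1/M\}$ eventually satisfy the conditions of Lemma 3.3. Let $n\to\infty$, then $\varepsilon\to0$, and then $B,M\to\infty$.

**(iii)** The stated condition is equivalent to $nh^{\beta/2}\to0$. Suppose that it holds. Then $\rho\to0$, and (18) and (19) hold as before. We bound (7) under A.3′, again with $\tau=h^{\beta/2}$.

The first term has expectation at most $Ch^{\beta-1}\log(1/h)$, and the second is at most $C\tau$. On the event (19), splitting the sum at $t=h$ bounds the third term by
$$CV(h)/\tau+Ch^{\beta-1-\gamma}.$$
The set $\{|m'|\le h\}$ is covered by at most $L$ intervals of length $2h$, so (18) gives $\mathbb EV(h)\le Ch^\beta$. All three terms are thus $O(h^{\beta/2})$ in expectation on the event (19). Sample splitting shows that both deficiencies are $O(nh^{\beta/2})$.

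Conversely, suppose that $nh^{\beta/2}\ge b>0$ along a subsequence. Since $\mathcal F\subset\mathcal F'$, part (i) rules out equivalence unless $\rho\to0$. So we may assume that $\rho\to0$. Then $\beta>2$, and eventually $h=(\Delta/n)^{1/(\beta+1)}$ along the subsequence.

Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $0<\varepsilon<1$ put $a=c(\varepsilon h)^\beta$ and
$$m_0(x)=\frac\Delta2+\Big(x-\frac12\Big)^2,\qquad m_1(x)=m_0(x)-a\,\chi\Big(\frac{x-1/2}{\varepsilon h}\Big).$$
For small $c$ both functions belong to $\mathcal F'$, and $\sqrt a\le\varepsilon h/2$. In model (U), the total variation distance between their sample laws is at most $Cna\varepsilon h/\Delta\le C\varepsilon^{\beta+1}$.

In model (R), every response is positive under $m_0$. Under $m_1$, a design point with $|X_i-\frac12|<\sqrt a$ gives a nonpositive response. The distance in this model is therefore at least
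$$1-e^{-cn\sqrt a}\ge1-e^{-cb\varepsilon^{\beta/2}}.$$
For a small fixed $\varepsilon$, this exceeds $C\varepsilon^{\beta+1}$ by a positive constant. Markov kernels do not increase total variation, so $\delta(\mathcal U,\mathcal R)$ is at least half of that constant. ∎

## 4. Bandwidth Selection and the Choice of $p$

Equality of estimation rates is a weaker requirement than equivalence, and it has its own threshold. Define
$$h_{\mathcal U}=h,\qquad h_{\mathcal R}=\max\{h,\Delta\}.$$

**Theorem 4.1.** *Assume A.1, $\beta>1$, $\Delta\le\Delta_0$ and $n\ge3$. Let $\mathcal E$ be either $\mathcal R$ or $\mathcal U$.*

*(i) The minimax risk over $\mathcal F_0$ satisfies*
$$\inf_{\tilde m}\ \sup_{m\in\mathcal F_0}\ \mathbb E^{\mathcal E}_m\int_\Omega(\tilde m-m)^2\asymp h_{\mathcal E}^{2\beta}.$$
*In particular, the two models have the same rate if and only if $\Delta=O(n^{-1/(\beta+d-1)})$.*

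*(ii) Let $m\in\mathcal F_0$, and let $Q\subset\Omega$ be a cube of side $H=\lambda h_{\mathcal E}$ with $\lambda\ge2C_0$. Suppose that*
$$(1+\Delta/H^\beta)\log n\le p\le\infty.$$
*Then $\sup_Q|\hat P_{Q,p}-m|\le CH^\beta$ with probability at least $1-Ce^{-c\lambda^d}$.*

*Proof.* On $\mathcal F_0$, condition (4) holds for every cube of side at least $2C_0\Delta$.

**(i)** Apply Lemma 3.1(b) to cubes of side $\lambda h_{\mathcal E}$ containing $x$, and integrate the tail bound. This gives $\mathbb E\{\hat m(x)-m(x)\}^2\le Ch_{\mathcal E}^{2\beta}$.

For the lower bound use the prior (13), with a small fixed $\varepsilon$, $H=\varepsilon h$ and $a=c_1(\varepsilon H)^\beta$. A cell contains a relevant observation with probability at most $C\varepsilon\le\frac12$. This holds for every $\Delta$ in model (U), and for $\Delta\le\varepsilon^2h$ in model (R). In a cell with no relevant observation, the posterior variance of $m(x)$ on the core is at least $a^2/12$. The Bayes risk is therefore at least $ch^{2\beta}$.

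In model (R), consider also the functions $x^{(1)}$ and $x^{(1)}+c\Delta^\beta\cos(\pi x^{(1)}/\Delta)$. For small $c$ both lie in $\mathcal F_0$ and increase in $x^{(1)}$. They agree whenever $x^{(1)}\in T$, so they round to the same value everywhere. This gives the lower bound $c\Delta^{2\beta}$, which covers the case $\Delta>\varepsilon^2h$. Finally, $\Delta=O(h)$ is equivalent to $\Delta=O(n^{-1/(\beta+d-1)})$.

**(ii)** Compare the criterion (2) at $\hat P_{Q,p}$ with its value at the Taylor polynomial of $m$. The largest residual of $\hat P_{Q,p}$ in $Q$ is at most $n^{1/p}(\Delta/2+CH^\beta)$. The condition on $p$ gives $n^{1/p}\le1+2H^\beta/(H^\beta+\Delta)$. The largest residual is thus at most $\Delta/2+C'H^\beta$, and Lemma 3.1(a) applies. ∎

The bandwidth suggested by the uniform model therefore needs one correction for rounded data. The window must be wide enough to contain several crossings of the thresholds.

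## 5. Examples

### 5.1 The thresholds

Table 1 lists the conditions on $\Delta$ from Theorems 3.4 and 4.1. Each is necessary and sufficient.

| $d$ | $\beta$ | Same rate over $\mathcal F_0$ | Equivalent over $\mathcal F$ | Equivalent over $\mathcal F'$ |
|---|---|---|---|---|
| 1 | 2 | $O(n^{-1/2})$ | never | never |
| 1 | 3 | $O(n^{-1/3})$ | $o(n^{-1})$ | $o(n^{-5/3})$ |
| 1 | 5 | $O(n^{-1/5})$ | $o(n^{-1/2})$ | $o(n^{-7/5})$ |
| 2 | 3 | $O(n^{-1/4})$ | never | not applicable |
| 2 | 4 | $O(n^{-1/5})$ | $o(n^{-1})$ | not applicable |

*Table 1. Conditions on the rounding step.*

The first row corresponds to local linear fitting of an increasing curve, as in the book example. For $n^{-2}\le\Delta\le n^{-1/2}$, a large $p$ gives an error of order $(\Delta/n)^{2/3}$ on rounded data. The familiar least squares rate under (U) is $(\Delta^2/n)^{2/5}$. The faster rate promised by the uniform model is therefore real in this range. For coarser rounding the minimax error is of order $\Delta^2$, and more observations do not reduce it.

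### 5.2 Flat functions and fixed designs

Some restriction on flatness is needed. The constant functions $0$ and $\Delta/4$ give identical data under (R), while their total variation distance under (U) tends to one. Over any class containing both, $\delta(\mathcal R,\mathcal U)\ge\frac12-o(1)$.

A random design is needed as well. With fixed design points, any two sample laws under (R) are at distance zero or one. Under (U), the distance between the laws for $m$ and $m+\Delta/n$ tends to $1-e^{-1}$. Equivalence then fails over any class containing such pairs.

## 6. Conclusion and Future Directions

For noiseless values of a smooth function at random design points, we have found exactly when rounding can be replaced by independent uniform noise. Under A.1–A.3 and for small $\Delta$, the cost of the replacement in either direction has order $\min\{1,nh^{\beta-1}\}$. When this is small, any test, confidence band or rule for choosing $p$ that is designed for uniform errors can be applied to the converted data. Its error probabilities change by at most a constant times this amount. For functions with gradient bounded away from zero, the rate of local $L_p$-norm regression carries over in a much wider range, and without any conversion.

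Two restrictions remain. The conversion uses the design density and the smoothness class, and we have not shown that it can be made adaptive to them. We have also excluded measurement noise before rounding. Such noise smooths the edges of the likelihood on which Lemma 3.3 relies, and the sharp threshold in that setting is left open.
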